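\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\iauc}{\mathrm{IAUC}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\iroc}{\mathrm{IROC}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SC}{\mathcal{S}(\mathcal{C})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Continuous Ranking Is No Harder\\ than Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{continuous ranking}, a single scoring function must be accurate for all the bipartite problems obtained by thresholding a real-valued label. We prove that, whenever an optimal scoring function exists, this task is equivalent to binary classification. Any classification algorithm, used as a black box, can be turned in polynomial time into an oriented tree that is nearly optimal at every cut of the list and every threshold of the label. The minimax rates of the two problems thus agree in every model, up to logarithmic factors and a root-$n$ term. For a class of splits of VC dimension $V$, we remove both the logarithms and the existence assumption. On every distribution, polynomially many calls to an empirical classification oracle optimize any concave Lipschitz rank criterion to within $O(\sqrt{V/n})$. In the well-specified case this gives the minimax rate for the Kendall $\tau$. We also analyze the {\sc CRank} algorithm of Cl\'emen\c{c}on and Achab, a question they left open. It is nearly minimax under a monotone likelihood ratio, but may do no better than a constant score when only the existence of an optimal rule is assumed.
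\end{abstract}

\section{Introduction}

Suppose that objects must be sorted by a real attribute $Y$, and that only a feature vector $X$ is observed. From $n$ independent copies of $(X,Y)$, one wishes to learn a scoring function $s$ such that $s(X)$ and $Y$ order new objects in the same way. Cl\'emen\c{c}on and Achab \cite{CA} called this problem \textit{continuous ranking} and viewed it as a continuum of bipartite problems. A scoring function is optimal when, for every threshold $y$, it has the best $\roc$ curve for the label $\I\{Y>y\}$. They introduced the $\iroc$ and $\iauc$ criteria and proved a bound of order $\sqrt{V/n}$ for maximizers of the empirical Kendall $\tau$. Since such maximizers are hard to compute, they proposed {\sc CRank}, which splits each cell at its median label by calling a binary classifier. They left open its analysis and its ability to approach the optimal $\iroc$ curve. Behind this lies a more basic question: does the ability to classify imply the ability to rank, with the same accuracy?

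Much is known when the label is binary. The optimal $\roc$ curve can be approached by recursive partitioning \cite{CV09} or by overlaying classifiers \cite{CV10}. One predictor can also serve all misclassification costs at the rate $\sqrt{V/n}$, up to logarithms \cite{OKK,GT}. These results concern a single posterior probability. A continuous label brings infinitely many, and a split that is harmless for one of them may be very costly for another. The reductions in \cite{Balcan,AM} require a classifier on \textit{pairs} of objects. The guarantees in \cite{CLV,CLiV} require direct optimization of an empirical rank criterion over scoring functions. We know of no earlier reduction of continuous ranking to the classification of single objects that preserves the learning rate.

The purpose of this paper is to give such reductions. We measure accuracy by a \textit{uniform deficit} $\Gamma(s)$, the worst loss over all cuts of the list and all thresholds of the label. It controls all the criteria of \cite{CA}. There are two main results.

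First, Theorem \ref{thm:box} turns \textit{any} classification algorithm with excess risk $\varepsilon$ into an oriented tree with $\Gamma$ of order $\varepsilon+n^{-1/2}$, up to logarithms. A converse holds. There is no smoothness, noise or complexity assumption.

Second, Theorem \ref{thm:agn} makes no assumption on the distribution. Given an empirical classification oracle for a VC class $\C$, it competes with all scoring functions whose level sets lie in $\C$, for any concave Lipschitz rank criterion, with regret $O(\sqrt{V/n})$. When an optimal rule has its level sets in $\C$, the rate obtained in \cite{CA} by Kendall $\tau$ maximization is therefore attained by classification alone. This rate cannot be improved.

We also determine when median splits suffice. The answer turns on the difference between two conditions that \cite[Proposition 1]{CA} states to be equivalent.

Section \ref{sec:prelim} sets out the framework and section \ref{sec:perf} introduces the uniform deficit. Section \ref{sec:crank} analyzes {\sc CRank}. The two reductions are presented in sections \ref{sec:box} and \ref{sec:agn}. All proofs are given in the Appendix.

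\section{Notation and Preliminaries}\label{sec:prelim}

We write $\I$ for indicator functions, $t_+=\max(t,0)$ and $t_-=(-t)_+$. The letter $K$ denotes a universal constant whose value may change from line to line, and $n\geq2$ throughout. Suprema over classes of sets are assumed measurable, as usual.

\subsection{The probabilistic framework}

The r.v.\ $X$ takes its values in $\X=\mathbb{R}^d$ and has an arbitrary law $\mu$. We set $\mu(f)=\int f\,d\mu$. The label $Y$ has a continuous cdf. All criteria and algorithms below depend on labels only through their order, so we may normalize $Y$ to be uniform on $[0,1]$. Let $\eta_y(x)=\PP\{Y>y\mid X=x\}$, and note that $\mu(|\eta_y-\eta_{y'}|)=|y-y'|$.

As in \cite[Definition 1]{CA}, a scoring function $s^*$ is \textit{optimal} if every $\eta_y$ is a nondecreasing function of $s^*$. Let $\roc_{s,y}$ be the $\roc$ curve of $s$ for the label $\I\{Y>y\}$, and let $\roc^*_y$ be that of $\eta_y$. Their integrals over $y$ are $\iroc_s$ and $\iroc^*$. The areas under the latter curves are $\iauc(s)$ and $\iauc^*$. With $(X',Y')$ an independent copy of $(X,Y)$, the Kendall $\tau$ is normalized as in \cite{CA}:
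\[
d_\tau(s)=\tfrac12+\tfrac12\,\E\big[\sgn(s(X)-s(X'))\,\sgn(Y-Y')\big].
\]
An \textit{oriented tree} is a recursive binary partition of $\X$ whose leaves receive decreasing scores from left to right.

The letter $\C$ denotes a class of subsets of $\X$ that contains $\emptyset$ and $\X$ and has VC dimension $V<\infty$. We write $\SC$ for the set of scoring functions $s$ such that $\{s>t\}$ and $\{s\geq t\}$ belong to $\C$ for all $t$. We use two standard bounds \cite{DL} on the expected uniform deviation of an empirical measure based on $n$ points. It is at most $K\sqrt{V/n}$ over a class of VC dimension $V$, and at most $K\sqrt{\log(2\Pi)/n}$ over a class with at most $\Pi$ traces on any $n$ points.

\subsection{Bipartite subproblems}

A \textit{soft set} is a measurable map $h:\X\to[0,1]$. For $f:\X\to[0,1]$ and $c\in[0,1]$, the cost-sensitive regret of $h$ is
\[
R_f(h,c)=\mu\big((f-c)_+(1-h)+(c-f)_+h\big)=\mu\big((f-c)_+\big)-\mu\big((f-c)h\big).
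\]
It is $1$-Lipschitz in $c$ and in $f\in L^1(\mu)$. By the Neyman--Pearson lemma,
\begin{equation}\label{eq:np}
G_f^*(u):=\max\{\mu(fh):\ \mu(h)=u\}=\min_{c\in[0,1]}\big\{\mu((f-c)_+)+cu\big\}.
\end{equation}
The minimum is attained whenever $\mu\{f>c\}\leq u\leq\mu\{f\geq c\}$. We denote by $c_f(u)$ the smallest such $c$ in $[0,1]$. The function $c_f$ is nonincreasing, $G_f^*$ is $1$-Lipschitz, and
\begin{equation}\label{eq:id}
R_f(h,c_f(u))=G_f^*(u)-\mu(fh)+c_f(u)\,(\mu(h)-u).
\end{equation}

\section{A uniform performance measure for continuous ranking}\label{sec:perf}

Let $s$ be a scoring function, possibly randomized independently for each object. Let $W_s$ be the position of $X$ in the population, counted from the top, with ties broken at random. This r.v.\ is uniform on $[0,1]$. The \textit{top set} of mass $u$ is $h_{s,u}(x)=\PP\{W_s\leq u\mid X=x\}$. If $s$ is deterministic, it has the form $\I\{s>t\}+\theta\,\I\{s=t\}$ with $\theta\in[0,1]$.

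\begin{definition}{\sc (Gain surface and uniform deficit)}
The gain surface of $s$ is
\[
G_s(u,y)=\PP\{W_s\leq u,\ Y>y\}=\mu(h_{s,u}\,\eta_y),\qquad (u,y)\in[0,1]^2.
\]
With $G^*(u,y)=G^*_{\eta_y}(u)$, the uniform deficit of $s$ is
\begin{equation}\label{eq:gamma}
\Gamma(s)=\sup_{u,y}\big\{G^*(u,y)-G_s(u,y)\big\}=\sup_{u,y}\ \min_c R_{\eta_y}(h_{s,u},c).
\end{equation}
\end{definition}

The second equality follows from \eqref{eq:np}. The surface $G_s$ is $1$-Lipschitz in each variable, and $\Gamma(s^*)=0$ when $s^*$ is optimal. The next result holds whether or not an optimal rule exists. Set $\psi(t)=t\log(e/t)$ for $t\leq1$ and $\psi(t)=1$ for $t>1$.

\begin{proposition}\label{prop:control}
For all scoring functions $s,s'$ and all $\alpha,y\in(0,1)$,
\begin{align*}
d_\tau(s')-d_\tau(s)&\leq4\Gamma(s), &
\roc^*_y(\alpha)-\roc_{s,y}(\alpha)&\leq\frac{\Gamma(s)}{1-y}+\frac{\Gamma(s)}{\alpha y},\\
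\iauc^*-\iauc(s)&\leq2\psi(\Gamma(s)), &
\iroc^*(\alpha)-\iroc_s(\alpha)&\leq2\psi(\Gamma(s)/\alpha).
\end{align*}
\end{proposition}

\section{Median splits and the {\sc CRank} algorithm}\label{sec:crank}

In each cell $C$ of depth less than $J$, {\sc CRank} computes the empirical median $y_C$ of the labels and trains a classifier on the data $(X_i,\I\{Y_i>y_C\})$ with $X_i\in C$. The part $C^+$ predicted positive becomes the left child and the rest $C^-$ becomes the right child. A cell without data is split trivially, with $y_C$ arbitrary. With $\varphi=2\eta_{y_C}-1$, set
\[
e(C)=\mu(\varphi_+\I_{C^-}+\varphi_-\I_{C^+}),\qquad b(C)=|\mu(\varphi\,\I_C)|.
\]
These are the excess classification risk in $C$ and the imbalance of the median.

\subsection{Convergence under a monotone likelihood ratio}

Let $Q_x$ be the law of $Y$ given $X=x$. Assertion 4 of \cite[Proposition 1]{CA} implies the following condition: whenever $s^*(x)\leq s^*(x')$ and the interval $I$ lies to the left of the interval $I'$,
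\begin{equation}\tag{LR}
Q_x(I')\,Q_{x'}(I)\leq Q_x(I)\,Q_{x'}(I').
\end{equation}
Taking $I$ and $I'$ complementary shows that $s^*$ is then optimal.

\begin{theorem}\label{thm:crank}
Assume {\rm (LR)}. Whatever the classifiers used, the output $s_J$ of {\sc CRank} satisfies
\[
\Gamma(s_J)\leq(7/8)^{J/2}+(J+4)\max_Ce(C)+2\max_Cb(C).
\]
If $s^*\in\SC$, the classifiers minimize the empirical error over $\C$ and $J=\lceil8\log n\rceil$, then
\[
\E\,\Gamma(s_J)\leq K(\log n)^2\sqrt{V/n}.
\]
\end{theorem}

By Proposition \ref{prop:control}, the $\iroc$ curve of {\sc CRank} then converges to $\iroc^*$ at a nearly root-$n$ rate, uniformly on $[\alpha_0,1)$ for each $\alpha_0>0$. At most $nJ$ of the cells to be split contain data. The geometric term is analogous to the exponential convergence of the mean-splitting martingale studied in \cite{ZRW}. The key point here is that, under (LR), the median threshold controls all the others (Lemma \ref{lem:median}).

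\subsection{Failure in the general case}

The existence of an optimal rule is weaker than (LR). This is the classical distinction between regression dependence and likelihood ratio dependence \cite{Lehmann}.

\begin{example}\label{ex}
Define two laws $P_+$ and $P_-$ with $X$ uniform on $[0,1]$. With probability $2/3$, independently of $X$, the label is uniform on $[0,2/3]$. Otherwise, under $P_\pm$, it is uniform on $(5/6,1]$ if $\pm(X-1/2)>0$ and uniform on $(2/3,5/6]$ if not. The rule $s^*(x)=\pm x$ is optimal and $d_\tau(s^*)=1/2+1/36$. However, {\rm (LR)} fails for every scoring function: take $I=[0,2/3]$ and, in turn, $I'=(2/3,5/6]$ and $I'=(5/6,1]$. Hence assertion 2 of \cite[Proposition 1]{CA} does not imply assertion 4.
\end{example}

\begin{proposition}\label{prop:fail}
Run {\sc CRank} to depth $J=o(n/\log n)$ with any classification algorithm whose outputs lie in a fixed VC class. The average of its expected Kendall $\tau$ under $P_+$ and under $P_-$ tends to $1/2$, the value of a constant score.
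\end{proposition}

\section{Continuous Ranking through Binary Classification}\label{sec:box}

A general method must find out which thresholds matter. The algorithm below does so separately for each cut of the list.

\subsection{The {\sc VoteRank} algorithm}

Let $\A$ be any algorithm producing classifiers $\X\to\{0,1\}$. Set $L=\lceil7\log n\rceil$, $m=\lfloor n/(L+2)^2\rfloor$ and $J=\lfloor\log_2n\rfloor$, and assume $m\geq1$. Divide the data into blocks of size $m$. The labels $y_1,\ldots,y_m$ of one block serve as thresholds. Each round $t=0,\ldots,L$ has its own $L$ training blocks and its own validation block. The mean over this validation block is denoted by $\widehat P_t$.

For a probability vector $\lambda\in\mathbb{R}^m$, let $\ell_\lambda(Y)=\sum_i\lambda_i\I\{Y>y_i\}$. The subroutine $\textsc{Cut}_t(\lambda,u)$ has two steps.
\begin{itemize}
\item For each $c\in\{0,1/n,\ldots,1\}$ and each training block of round $t$, replace every label $Y$ by a Bernoulli variable with mean $(1+\ell_\lambda(Y)-c)/2$ and call $\A$.
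\item Among the convex combinations $h$ of these classifiers and of the constants $0$ and $1$, return one that maximizes $\widehat P_t[h(X)\ell_\lambda(Y)]$ subject to $\widehat P_t[h(X)]=u$.
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}{\sc The VoteRank Algorithm}\end{center}
\begin{enumerate}
\item {\bf Initialization.} Let $U=\{k2^{-J}:0<k<2^J\}$. For $i\leq m$ and $u\in U$, set $a_i(u)=1$ and let $v_i(u)$ be the optimal value in $\textsc{Cut}_0(\lambda,u)$ when $\lambda$ is the point mass at $i$. In this round the same classifiers are used for all $u$.
\item {\bf Iterations.} For $t=1,\ldots,L$ and $u\in U$:
\begin{enumerate}
\item Let $\lambda$ be proportional to $(a_i(u))_i$ and set $h_{t,u}=\textsc{Cut}_t(\lambda,u)$.
\item Compute $\widehat r_i=v_i(u)-\widehat P_t[h_{t,u}(X)\I\{Y>y_i\}]$ for all $i$.
\item \textit{Flag} each $i$ such that $\lambda\{j:\widehat r_j\geq\widehat r_i\}\leq1/24$, and multiply its weight $a_i(u)$ by $4$.
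\end{enumerate}
\item {\bf Votes.} For $u\in U$, set $g_u=\I\{\sum_{t=1}^Lh_{t,u}\geq L/2\}$.
\item {\bf Output.} The oriented tree of depth $J$ whose nodes are indexed by the dyadic subintervals of $[0,1]$. At the node with midpoint $u$, a point $x$ moves to the left half if $g_u(x)=1$ and to the right half otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm makes $O(n^2\log^2n)$ calls to $\A$, together with polynomially many other operations and classifier evaluations. Reweighting followed by a majority vote is borrowed from collaborative PAC learning \cite{Blum,Chen,NZ}. It applies to noisy labels here because, at a \textit{prescribed mass} $u$, all thresholds share the same best set. For binary labels, classifiers trained at different costs are merged into one predictor in \cite{CV10,GT}.

\subsection{Equivalence of the two problems}

A \textit{model} $\mathcal{P}$ is an arbitrary family of pairs $(\mu,s^*)$. Its \textit{ranking problems} are the laws of $(X,Y)$ such that, for some pair in $\mathcal{P}$, $X\sim\mu$ and $s^*$ is optimal. Its \textit{classification problems} are the laws of $(X,Z)\in\X\times\{0,1\}$ such that, for some pair in $\mathcal{P}$, $X\sim\mu$ and $\PP\{Z=1\mid X\}$ is a nondecreasing function of $s^*(X)$. Let $\mathsf{Rk}_n(\mathcal{P})$ be the minimax expected uniform deficit over the former, and $\mathsf{Cl}_n(\mathcal{P})$ the minimax expected excess risk over the latter, with $n$ observations.

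\begin{theorem}\label{thm:box}
Let $\mathcal{P}$ be any model. Suppose that $\A$, trained on $m$ observations, has expected excess risk at most $\varepsilon$ on every classification problem of $\mathcal{P}$. Then, on every ranking problem of $\mathcal{P}$, the output $\widehat s$ of {\sc VoteRank} satisfies
\[
\E\,\Gamma(\widehat s)\leq K\log n\left(\varepsilon+\sqrt{\frac{\log n}{m}}\right).
\]
Moreover,
\[
\frac12\,\mathsf{Cl}_{2n}(\mathcal{P})-\frac K{\sqrt n}\ \leq\ \mathsf{Rk}_n(\mathcal{P})\ \leq\ K\log n\left(\mathsf{Cl}_m(\mathcal{P})+\sqrt{\frac{\log n}{m}}\right).
\]
\end{theorem}

\begin{remark}{\sc (Scope)}
The algorithm knows neither $\varepsilon$ nor $\mathcal{P}$, and it never alters the law of $X$. It therefore inherits distribution-specific, nonparametric and adaptive guarantees from $\A$, as well as polynomial running time. It also answers the question raised in \cite{CA} of how to discretize $Y$ from the data: each node learns its own sequence of distributions over thresholds.
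\end{remark}

\section{Optimal Rates without Distributional Assumptions}\label{sec:agn}

We now drop the assumption that an optimal rule exists. We are given a deterministic \textit{classification oracle} for $\C$: from points $x_i$ and signed rational weights $w_i$, it returns a set $A\in\C$ maximizing $\sum_iw_i\I_A(x_i)$.

\begin{definition}{\sc (Concave rank criterion)}
A concave rank criterion is a map $s\mapsto\Phi(G_s)$, where $\Phi$ is a concave functional on the bounded measurable functions on $[0,1]^2$ that is $1$-Lipschitz for the sup norm. In statements on running time, $\Phi$ is assumed to be computable in polynomial time.
\end{definition}

Up to scaling, examples include Spearman's $\rho=12\iint G_s-3$, all discounted gains $\E[a(W_s)b(Y)]$ with $a$ and $b$ of bounded variation, and minima of such criteria.

\subsection{The {\sc RelaxRank} algorithm}

The oracle optimizes over single sets, whereas a scoring function is a chain of sets. We relax the chain constraint by requiring only that \textit{mixtures} of sets be nested.

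Let $M=\lfloor n/4\rfloor\geq1$ and $N=2M$. Use $N$ observations as a labeled sample, with empirical mean $\widehat P$ and empirical label cdf $\widehat F$. From $N$ other observations, keep only the features $X'_1,\ldots,X'_N$. Let $\mathcal{H}$ be the convex hull of $\{\I_A:A\in\C\}$.

For a finite set $S\subset\X$, a \textit{fractional ranking on $S$} is a family $h=(h_u)_{u\in[0,1]}$ in $\mathcal{H}$, affine in $u$ between consecutive multiples of $1/N$, such that
\[
h_0=0,\qquad h_1=1,\qquad\widehat P[h_u(X)]=u,\qquad u\mapsto h_u(x)\text{ is nondecreasing for each }x\in S.
\]
Its empirical surface is $\widehat G_h(u,y)=\widehat P[h_u(X)\I\{\widehat F(Y)>y\}]$. Let $h^S$ maximize $\Phi(\widehat G_h)$ to within $1/N$ among fractional rankings on $S$. It is chosen by a fixed rule that does not depend on the order in which $S$ is listed.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
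\begin{center}{\sc The RelaxRank Algorithm}\end{center}
\begin{enumerate}
\item {\bf Input.} The data, the criterion $\Phi$ and a point $x$ to be scored.
\item {\bf Iterations.} For $t=M+1,\ldots,2M$, compute $h^{S_t}$ with $S_t=\{X'_1,\ldots,X'_{t-1},x\}$.
\item {\bf Averaging.} Set $H_u(x)=M^{-1}\sum_th^{S_t}_u(x)$. This is a continuous cdf in $u$.
\item {\bf Output.} The randomized score $\widehat s(x)=-W$, where $W$ is drawn from this cdf, or the deterministic score $\bar s(x)=-\min\{u:H_u(x)\geq1/2\}$.
\end{enumerate}
\end{minipage}}
\end{center}

The restrictions of the elements of $\mathcal{H}$ to $S$ and the labeled points form a $0/1$ polytope, over which the oracle maximizes linear functions. By the equivalence of optimization and separation \cite[Chapter 6]{GLS}, one can separate over this polytope in oracle-polynomial time. Fractional rankings are described by $N+1$ copies of it and explicit linear constraints. The ellipsoid method \cite{GLS} thus computes each score in polynomial time with polynomially many oracle calls.

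\subsection{Statistical guarantees}

\begin{theorem}\label{thm:agn}
For every law of $(X,Y)$ with $Y$ continuous and every concave rank criterion,
\[
\E\Big[\sup_{s\in\SC}\Phi(G_s)-\Phi(G_{\widehat s})\Big]\leq K\sqrt{V/n}.
\]
This remains true if $\Phi$ depends on the labeled sample.
\end{theorem}

Since $x$ is included in $S_t$, we never need nestedness to generalize to new points. In exchange, the family $h^{S_t}$ depends on $x$. We handle this dependence with a forward and a backward martingale, a device used in \cite{ACSZ} to obtain risk bounds from leave-one-out guarantees. Here it is combined with chaining, so as to control the whole gain surface without a logarithmic loss.

The Kendall $\tau$ is quadratic in $G_s$, so Theorem \ref{thm:agn} does not apply to it directly. It is reached through $\Gamma$. Let $\widehat E$ be the pointwise maximum of $\widehat G_h$ over all fractional rankings on the empty set. It is obtained from $O(N^2)$ linear programs.

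\begin{corollary}\label{cor}
Take $\Phi(G)=\inf_{u,y}(G-\widehat E)(u,y)$. For every law, the deterministic score $\bar s$ satisfies
\[
\E\,\Gamma(\bar s)\leq4\inf_{s\in\SC}\Gamma(s)+K\sqrt{V/n}.
\]
In particular, if $\SC$ contains an optimal rule $s^*$, then $\E\,\Gamma(\bar s)$ and $\E[d_\tau(s^*)-d_\tau(\bar s)]$ are at most $K\sqrt{V/n}$.
\end{corollary}

A standard hypercube argument shows that this rate is minimax for every class.

\begin{proposition}\label{prop:lower}
Let $n\geq V\geq2$. For any learning rule $s_n$, there is a law with an optimal $s^*\in\SC$ such that $4\,\E\,\Gamma(s_n)\geq\E[d_\tau(s^*)-d_\tau(s_n)]\geq\frac1{80}\sqrt{V/n}$.
\end{proposition}

\begin{remark}{\sc (On $\iauc$ maximization)}
By \eqref{eq:auc} below,
\[
\iauc(s)=\frac12+\iint\frac{G_s(u,y)-u(1-y)}{y(1-y)}\,du\,dy.
\]
Restricting $y$ to $[1/n,1-1/n]$ changes this quantity by at most $1/n$ and gives an affine criterion with Lipschitz constant at most $2\log n$. Hence, on every distribution, {\sc RelaxRank} attains $\sup_{\SC}\iauc$ to within $K\log n\sqrt{V/n}$ in expectation.
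\end{remark}

\section{Conclusion}

Solving the whole continuum of bipartite problems attached to a continuous label is essentially no harder than solving one classification problem. When an optimal rule exists, this holds in every model and for every classification algorithm, up to logarithms and a root-$n$ term. For VC classes it holds at the exact minimax rate, and it extends to all distributions for concave criteria. Median splits suffice under a monotone likelihood ratio, but not in general. The sharper reduction has a price: its output is not a tree, need not belong to $\SC$, and calls the oracle at prediction time. We do not know whether the logarithms in the black-box reduction are necessary.

\section*{Appendix - Technical Proofs}

\subsection*{Proof of Proposition \ref{prop:control}}

We use the symmetry of the concordance function, see \cite{Nelsen}. For two independent objects, let
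\[
q(s,s')=\PP\{W_s<W'_{s'},\ Y>Y'\}=\E\,G_s(W'_{s'},Y').
\]
Both $q(s,s')$ and $q(s',s)$ equal $1/2-\PP\{W_s<W'_{s'},\,Y<Y'\}$, and $d_\tau(s)=2q(s,s)$. Since $G_{s'}\leq G^*\leq G_s+\Gamma(s)$,
\[
q(s',s')\leq q(s,s')+\Gamma(s)=q(s',s)+\Gamma(s)\leq q(s,s)+2\Gamma(s).
\]

The curve $\roc_{s,y}$ is parametrized by $u\mapsto\big((u-G_s(u,y))/y,\ G_s(u,y)/(1-y)\big)$, and $\roc_y^*$ is parametrized in the same way by $G^*$. Let $u$ correspond to the point $(\alpha,\roc_{s,y}(\alpha))$, and set $r=(G^*-G_s)(u,y)\leq\Gamma(s)$ and $\alpha'=\alpha-r/y\geq0$. If $\alpha'=0$, the claimed bound is at least $1$. Otherwise $\roc_y^*(\alpha')=\roc_{s,y}(\alpha)+r/(1-y)$, and concavity gives
\[
\roc^*_y(\alpha)-\roc^*_y(\alpha')\leq1-\alpha'/\alpha=r/(\alpha y).
\]
This proves the $\roc$ bound. Next, if $\auc_y(s)$ denotes the area under $\roc_{s,y}$,
\begin{equation}\label{eq:auc}
\int_0^1G_s(u,y)\,du=\PP\{W_s<W'_s,\ Y>y\}=\frac{(1-y)^2}2+y(1-y)\auc_y(s).
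\end{equation}
The deficit of $\auc_y$ is therefore at most $\Gamma(s)/y+\Gamma(s)/(1-y)$. All deficits are at most $1$ and $\int_0^1\min(1,t/y)\,dy=\psi(t)$. The two remaining bounds follow by integration. \qed

\subsection*{Proof of Theorem \ref{thm:crank}}

\begin{lemma}\label{lem:median}
Assume {\rm (LR)}. Fix $z\in[0,1]$ and let $\varphi=2\eta_z-1$. For every $y$ there is $c\in[0,1]$ such that $-\varphi_-\leq\eta_y-c\leq\varphi_+$ on $\X$.
\end{lemma}

\begin{proof}
It suffices to show that $\eta_y(x')-\eta_y(x)\leq\varphi_+(x')+\varphi_-(x)$ for all $x,x'$, and then to take $c=(\sup(\eta_y-\varphi_+))_+$. We may assume $s^*(x)\leq s^*(x')$, since otherwise the left side is nonpositive. Let $a=\min(\eta_z(x),1/2)$ and $a'=\max(\eta_z(x'),1/2)$, so that the right side is $2(a'-a)$.

If $y\leq z$, (LR) applied to $(y,z]$ and $(z,1]$ gives $\eta_z(x)\eta_y(x')\leq\eta_z(x')\eta_y(x)$. Hence $a\,\eta_y(x')\leq a'\eta_y(x)$, and the left side is at most $(a'-a)/a'$. If $y>z$, (LR) applied to $[0,z]$ and $(z,y]$ likewise gives $(1-a')(1-\eta_y(x))\leq(1-a)(1-\eta_y(x'))$, and the left side is at most $(a'-a)/(1-a)$. Both denominators are at least $1/2$.
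\end{proof}

\noindent{\bf Errors add along a branch.} Fix $y$. For soft sets $w,w'$, define the best gain from an exchange by
\[
I(w,w')=\sup\{\mu(\eta_y(v'-v)):\ 0\leq v\leq w,\ 0\leq v'\leq w',\ \mu(v)=\mu(v')\}.
\]
This quantity is nondecreasing in each argument. It is also subadditive in each: if one of $v,v'$ is split into two parts, split the other in proportion to their masses. For any $c$,
\begin{equation}\label{eq:swap}
I(w,w')\leq\mu\big((c-\eta_y)_+w+(\eta_y-c)_+w'\big).
\end{equation}
Lemma \ref{lem:median} thus gives $I(\I_{C^+},\I_{C^-})\leq e(C)$ at each internal cell.

Let $h=h_{s_J,u}$. It equals $1$ to the left of some leaf $C_J$ and $0$ to its right. Let $\X=C_0\supset\cdots\supset C_J$ be the branch leading to this leaf, and set $I_j=I(h\I_{C_j},(1-h)\I_{C_j})$. For any $h'$ of mass $u$, the pair $v=(h-h')_+$, $v'=(h'-h)_+$ is admissible in $I_0$. Hence $(G^*-G_{s_J})(u,y)\leq I_0$. If $C_{j+1}=C_j^+$, then $h=0$ on $C_j^-$, and if $C_{j+1}=C_j^-$, then $h=1$ on $C_j^+$. In both cases, subadditivity and monotonicity give $I_j\leq I_{j+1}+e(C_j)$. Applying \eqref{eq:swap} at the leaf, we get
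\begin{equation}\label{eq:branch}
(G^*-G_{s_J})(u,y)\leq\sum_{j<J}e(C_j)+D,\qquad D=\min_c\mu(|\eta_y-c|\,\I_{C_J}).
\end{equation}

\noindent{\bf Leaves become homogeneous.} Let $\delta(x,x')=\sup_z|\eta_z(x)-\eta_z(x')|$ and $T(C)=\iint_{C\times C}\delta\,d\mu\,d\mu$. At an internal cell $C$, write $\varphi=2\eta_{y_C}-1$ and $a(C)=\mu(|\varphi|\I_C)$. By the definition of $\delta$ and Lemma \ref{lem:median},
\[
\tfrac12|\varphi(x)-\varphi(x')|\leq\delta(x,x')\leq|\varphi(x)|+|\varphi(x')|.
\]
In particular $T(C)\leq2\mu(C)a(C)$. The numbers $\mu(\varphi\I_{C^+})$ and $-\mu(\varphi\I_{C^-})$ have sum $a(C)-2e(C)$ and differ by $b(C)$. Therefore
\begin{align*}
T(C)-T(C^+)-T(C^-)&\geq\mu(C^-)\mu(\varphi\I_{C^+})-\mu(C^+)\mu(\varphi\I_{C^-})\\
&\geq\tfrac12\mu(C)\big(a(C)-2e(C)-b(C)\big).
\end{align*}
If $a(C_j)\leq4e(C_j)+2b(C_j)$ for some $j<J$, then Lemma \ref{lem:median} gives $D\leq a(C_j)\leq4e(C_j)+2b(C_j)$. Otherwise the last display is at least $T(C_j)/8$ at every step of the branch, so $T(C_J)\leq(7/8)^J$. Averaging over the choices $c=\eta_y(x')$, $x'\in C_J$, gives $\mu(C_J)D\leq T(C_J)$. Since $D\leq\mu(C_J)$, we obtain $D\leq(7/8)^{J/2}$. Together with \eqref{eq:branch}, this proves the first claim.

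\smallskip
\noindent{\bf Empirical splits.} Let $\xi$ be the largest deviation of the empirical measure over the sets $B\times(y,1]$, where $B$ is an intersection of at most $J$ members of $\C$ or complements of members. By Sauer's lemma these sets have at most $(2(n+1)^V)^J(n+1)$ traces on $n$ points. Hence
\begin{equation}\label{eq:xi}
\E\,\xi\leq K\sqrt{JV\log n/n}.
\end{equation}
In an internal cell $C$, the empirical and true probabilities of error of any $A\in\C$ differ by at most $3\xi$. The Bayes set $\{\eta_{y_C}>1/2\}$ is a level set of $s^*$, so it lies in $\C$ and $e(C)\leq6\xi$. As $y_C$ is an empirical median, $b(C)\leq3\xi+1/n$. Both bounds also hold in cells without data. Finally, $(7/8)^{J/2}\leq n^{-1/2}$ for $J=\lceil8\log n\rceil$. \qed

\subsection*{Proof of Proposition \ref{prop:fail}}

Couple the samples from $P_+$ and $P_-$ so that they share the pairs $(X_i,\min(Y_i,2/3))$, and use the same internal randomness at each node in both runs. Let $\xi$ be the larger of the two deviations in \eqref{eq:xi}, so that $\E\,\xi\to0$.

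In an internal cell $C$, the number of labels at most $2/3$ exceeds the number of other labels by at least $n(\mu(C)/3-3\xi)$. If $\mu(C)>9\xi$, the median is thus at most $2/3$. The two runs then produce the same binary labels and the same split. By induction, the two trees coincide along each branch until a cell of mass at most $9\xi$ is reached. They order a new pair $(X,X')$ in the same way unless both points fall into the same such cell, which has probability at most $9\xi$.

Finally, $\E[\sgn(Y-Y')\mid X,X']$ changes sign when $P_+$ is replaced by $P_-$. So the two Kendall $\tau$'s of any fixed scoring function sum to $1$. Those of the two outputs therefore sum to $1$ up to an error of at most $9\xi$. \qed

\subsection*{Proof of Theorem \ref{thm:box}}

Set $\xi=2\sqrt{\log n/m}\geq1/n$ and $\gamma=2\varepsilon+4\xi$. We may assume $\xi\leq1$. Write $R_i$, $c_i$ and $G_i^*$ for $R_f$, $c_f$ and $G_f^*$ when $f=\eta_{y_i}$, and let $f_\lambda=\sum_i\lambda_i\eta_{y_i}$. The top set $h_{s^*,u}$ attains the maximum in \eqref{eq:np} for every nondecreasing function of $s^*$. Hence
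\begin{equation}\label{eq:common}
G^*_{f_\lambda}(u)=\sum_i\lambda_iG_i^*(u).
\end{equation}

\noindent{\bf Step 1: a good event.} The labels passed to $\A$ have conditional mean $(1+f_\lambda(X)-c)/2$. This defines a classification problem of $\mathcal{P}$, in which the excess risk of $g$ is $R_{f_\lambda}(g,c)$. Consider the following properties.
\begin{enumerate}
\item[(a)] For every round, every $\lambda$ used in it and every $c$ on the grid, one of the $L$ classifiers $g$ satisfies $R_{f_\lambda}(g,c)\leq2\varepsilon$.
\item[(b)] For every classifier $g$ of every round, constants included, and every $i$, the validation means of $g(X)$ and $g(X)\I\{Y>y_i\}$ are within $\xi$ of their expectations.
\item[(c)] Every $y\in[0,1]$ is within $\xi$ of some $y_i$.
\end{enumerate}
The vectors $\lambda$ of a round depend only on the thresholds and on earlier rounds. By Markov's inequality, (a) fails with probability at most $(L+1)n(n+1)2^{-L}$. The classifiers of a round are independent of its validation block, so by Hoeffding's inequality (b) fails with probability at most $KL^2n^3\cdot n^{-8}$. Dividing $[0,1]$ into $\lceil1/\xi\rceil$ equal intervals shows that (c) fails with probability at most $(2/\xi)e^{-m\xi/2}$. The total is at most $K/n$. Since $\Gamma\leq1$, we may assume (a)--(c) from now on. Note that (b) extends to convex combinations.

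\smallskip
\noindent{\bf Step 2: one call to {\sc Cut}.} Let $h$ and $\widehat v$ be the solution and the value of $\textsc{Cut}_t(\lambda,u)$, and write $f=f_\lambda$. By linear programming duality,
\[
\widehat v=\min_{c\in\mathbb{R}}\Big\{\max_g\widehat P_t[(\ell_\lambda(Y)-c)g(X)]+cu\Big\},
\]
where $g$ ranges over the available classifiers. As $0\leq\ell_\lambda\leq1$ and both constants are available, the minimum may be restricted to $c\in[0,1]$. For such $c$, (a) provides $g$ with $R_f(g,c)\leq2\varepsilon+1/n$. By (b), the expression in braces is then at least $\mu((f-c)_+)+cu-2\varepsilon-3\xi$. Thus $\widehat v\geq G_f^*(u)-2\varepsilon-3\xi$ by \eqref{eq:np}. Using (b) again and the Lipschitz property of $G_f^*$, we get
\begin{equation}\label{eq:cut}
|\mu(h)-u|\leq\xi,\qquad\mu(fh)\geq G_f^*(u)-\gamma,\qquad|\widehat v-G^*_f(u)|\leq\gamma.
\end{equation}

\noindent{\bf Step 3: all thresholds at one cut.} Fix $u\in U$. In a round $t\geq1$, let $r_i=R_i(h_{t,u},c_i(u))\geq0$. By \eqref{eq:id}, \eqref{eq:common} and \eqref{eq:cut}, the last being used in rounds $0$ and $t$,
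\[
\sum_i\lambda_ir_i\leq2\gamma,\qquad|\widehat r_i-r_i|\leq2\gamma.
\]
If $i$ is not flagged, the indices $j$ with $r_j\geq r_i-4\gamma$ have $\lambda$-weight more than $1/24$. Hence $r_i\leq52\gamma$. Applying \eqref{eq:id} at $u$ and at any $u'$ with $|u'-u|\leq1/n$, we then get
\[
R_i(h_{t,u},c_i(u'))\leq r_i+2\xi+2/n\leq53\gamma.
\]

The flagged indices have total $\lambda$-weight at most $1/24$, so $\sum_ia_i(u)$ grows by a factor of at most $9/8$ per round. If $i$ is flagged $k$ times, then $4^k\leq m(9/8)^L\leq e^{L/7}(9/8)^L$, whence $k\leq L/4$. Let $T_i$ be the set of rounds in which $i$ is not flagged. By the definition of the vote, we have pointwise
\[
g_u\leq\frac4L\sum_{t\in T_i}h_{t,u},\qquad1-g_u\leq\frac4L\sum_{t\in T_i}(1-h_{t,u}).
\]
It follows that
\begin{equation}\label{eq:vote}
R_i(g_u,c_i(u'))\leq212\gamma\qquad\text{for all }i,\ u\in U\text{ and }|u'-u|\leq1/n.
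\end{equation}
Set $g_0=0$ and $g_1=1$. Then \eqref{eq:vote} also holds for $u\in\{0,1\}$, because $\mu\{f>c_f(u')\}\leq u'$ and $\mu\{f<c_f(u')\}\leq1-u'$ for any $f$.

\smallskip
\noindent{\bf Step 4: all cuts at once.} A top set $h$ of $\widehat s$ equals $1$ to the left of some leaf $[u_-,u_+]$ and $0$ to its right. Let $B$ consist of $0$, $1$ and the midpoints of the $J$ ancestors of this leaf. Then $B$ contains $u_-$ and $u_+$, and no point in between.

A point $x$ in this leaf has $g_{u_+}(x)=1$ and $g_{u_-}(x)=0$. A point to its left has $g_v(x)=1$ for some $v\in B$ with $v\leq u_-$. A point to its right has $g_v(x)=0$ for some $v\in B$ with $v\geq u_+$. Fix $i$ and take $c=c_i((u_-+u_+)/2)$. Then
\[
R_i(h,c)\leq\sum_{v\in B,\ v\leq u_+}\mu\big((c-\eta_{y_i})_+\,g_v\big)+\sum_{v\in B,\ v\geq u_-}\mu\big((\eta_{y_i}-c)_+(1-g_v)\big).
\]
Each term is at most $212\gamma$ by \eqref{eq:vote}. For $v=u_\pm$, this is because the leaf has length at most $2/n$. For the other terms, use $c\leq c_i(v)$ in the first sum and $c\geq c_i(v)$ in the second. By (c) and \eqref{eq:gamma}, we conclude that $\Gamma(\widehat s)\leq212(J+4)\gamma+\xi$. This proves the first claim, and hence the upper bound on $\mathsf{Rk}_n$.

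\smallskip
\noindent{\bf Step 5: the converse.} Take a classification problem of $\mathcal{P}$ with posterior $\eta$. Adding to $Z$ an independent uniform variable on $(0,1)$ gives a ranking problem of $\mathcal{P}$, in which $\eta$ is one of the functions $\eta_y$. Learn a scoring function $s$ from $n$ observations and let $u=\mu\{\eta>1/2\}$. The soft classifier $h_{s,u}$ has excess risk
\[
2R_\eta(h_{s,u},1/2)=2\big(G_\eta^*(u)-\mu(\eta h_{s,u})\big)\leq2\Gamma(s).
\]
It is a mixture of two level sets of $s$, so one of them does at least as well. The level sets form a chain, which has VC dimension at most $1$. Empirical risk minimization over this chain, on $n$ further observations, adds at most $K/\sqrt n$. \qed

\subsection*{Proof of Theorem \ref{thm:agn}}

We identify a probability measure $B$ on $(0,1]^2$ with the surface $B(u,y)=B((0,u]\times(y,1])$. Let $q=\lceil\frac12\log_2M\rceil$ and let $\|\cdot\|_q$ be the maximum norm on the grid of mesh $2^{-q}$. Let $\omega(B)$ be the maximum of $|B(u,0)-u|$ and $|B(1,y)-(1-y)|$ over this grid. It measures how far the margins of $B$ are from uniform.

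\begin{lemma}\label{lem:mart}
Let $M\geq4$ and let $\nu_1,\ldots,\nu_M$ be random probability measures on $(0,1]^2$ adapted to a filtration $(\mathcal{F}_t)$. Set $\bar\nu=M^{-1}\sum_t\nu_t$ and $B=M^{-1}\sum_t\E[\nu_t\mid\mathcal{F}_{t-1}]$. Then
\[
\E\|\bar\nu-B\|_q\leq KM^{-1/2}+KM^{-1/4}\,\E\,\omega(B).
\]
\end{lemma}

\begin{proof}
For a fixed set $D$, the conditional variance of $\nu_t(D)$ is at most its conditional mean. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, the usual exponential supermartingale gives, for $0<\theta\leq1$,
\[
\E\exp\big(\pm\theta M(\bar\nu-B)(D)-\theta^2MB(D)\big)\leq1.
\]
By Jensen's inequality, any finite family $\mathcal{D}$ of sets therefore satisfies
\begin{equation}\label{eq:max}
\E\max_{D\in\mathcal{D}}|(\bar\nu-B)(D)|\leq\theta\,\E\max_{D\in\mathcal{D}}B(D)+\frac{\log(2|\mathcal{D}|)}{\theta M}.
\end{equation}
For a grid rectangle $Q=(0,u]\times(y,1]$, obtain $Q_k$ by rounding $u$ down and $y$ up to multiples of $2^{-k}$. Then $Q_q=Q$ and $(\bar\nu-B)(Q_0)=0$. For $1\leq k\leq q$, there are at most $(2^k+1)^2$ differences $Q_k\setminus Q_{k-1}$. Each lies in the union of one vertical and one horizontal grid strip of width at most $2^{-k}$, so its $B$-measure is at most $2^{1-k}+4\omega(B)$. With $\theta=\sqrt{2^k/M}\leq1$, inequality \eqref{eq:max} bounds the contribution of level $k$ by
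\[
Kk2^{-k/2}M^{-1/2}+4\sqrt{2^k/M}\;\E\,\omega(B).
\]
Summing over $k\leq q$ and using $2^q\leq2\sqrt M$ proves the lemma.
\end{proof}

Write $\epsilon=\sqrt{V/n}$. We may assume that $M$ exceeds any given universal constant, since gain surfaces take their values in $[0,1]$.

\smallskip
\noindent{\bf Step 1: the value of the relaxation.} Define
\begin{align*}
\Delta&=\sup_{A\in\C,\,y}\big|\widehat P[\I_A(X)\I\{Y>y\}]-\mu(\I_A\eta_y)\big|,\\
\Delta'&=\frac1M\sum_{t=M+1}^{2M}\ \sup_{A\in\C,\,y}\Big|\frac1t\sum_{i\leq t}\I_A(X'_i)\eta_y(X'_i)-\mu(\I_A\eta_y)\Big|.
\end{align*}
The sets $A\times(y,1]$ form a class of VC dimension $O(V)$, so $\E\Delta\leq K\epsilon$. Jensen's inequality, applied to the discarded labels, gives $\E\Delta'\leq K\epsilon$. The suprema are unchanged when $\I_A$ is allowed to range over $\mathcal{H}$.

For a fractional ranking $h$, let $G_h(u,y)=\mu(h_u\eta_y)$. The observations with $\widehat F(Y_i)>y$ are those with $Y_i>y'$, where $y'$ is the $\lfloor Ny\rfloor$-th smallest label, or $0$ if $Ny<1$. Since $|y'-y|\leq\Delta+1/N$,
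\begin{equation}\label{eq:dev}
\|\widehat G_h-G_h\|_\infty\leq2\Delta+1/N,\qquad|\mu(h_u)-u|\leq\Delta.
\end{equation}
Given $s\in\SC$, take its top sets of empirical mass $k/N$ for $0<k<N$, add the constants $0$ and $1$, and interpolate. This gives a family $h[s]$ that is a fractional ranking on every $S$. At $u=k/N$, it is a top set of $s$ whose true mass is within $\Delta$ of $u$. Hence
\begin{equation}\label{eq:comp}
\|G_{h[s]}-G_s\|_\infty\leq\Delta+1/N.
\end{equation}
By \eqref{eq:dev}, \eqref{eq:comp} and the choice of $h^S$, we have $\Phi(G_{h^S})\geq\sup_{\SC}\Phi(G_s)-5\Delta-4/N$ for every $S$. Let $h^t=h^{\{X'_1,\ldots,X'_t\}}$ and $\bar G=M^{-1}\sum_{t=M+1}^{2M}G_{h^t}$. By concavity,
\begin{equation}\label{eq:value}
\Phi(\bar G)\geq\sup_{s\in\SC}\Phi(G_s)-5\Delta-4/N.
\end{equation}

\noindent{\bf Step 2: two martingales.} The family $h^t$ is nested at $X'_t$. Hence, almost surely,
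\[
\nu_t(u,y)=h^t_u(X'_t)\,\eta_y(X'_t)
\]
defines a probability measure on $(0,1]^2$. Let $\bar\nu$ be the average of the $\nu_t$ over $M<t\leq2M$. We compute their conditional means in two filtrations, both of which contain the labeled sample.

First let $t$ decrease. Condition on the multiset $\{X'_1,\ldots,X'_t\}$ and on $X'_{t+1},\ldots,X'_{2M}$. These $\sigma$-fields grow as $t$ decreases, and $\nu_t$ is measurable with respect to the next one. Given this information, $h^t$ is known and $X'_t$ is uniform on the multiset. The average of the conditional means is thus
\[
B(u,y)=\frac1M\sum_{t=M+1}^{2M}\frac1t\sum_{i\leq t}h^t_u(X'_i)\eta_y(X'_i).
\]
We have $\|B-\bar G\|_\infty\leq\Delta'$, and $\omega(B)\leq\Delta+\Delta'$ by \eqref{eq:dev}. Lemma \ref{lem:mart} gives $\E\|\bar\nu-B\|_q\leq K\epsilon$.

Now let $t$ increase, and condition on $X'_1,\ldots,X'_{t-1}$. Since $X'_t$ has law $\mu$, the average of the conditional means is
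\[
G_H(u,y):=\mu(H_u\eta_y).
\]
Moreover, $\omega(G_H)\leq\|G_H-\bar\nu\|_q+\|\bar\nu-B\|_q+\omega(B)$. Lemma \ref{lem:mart} therefore gives
\[
\E\|\bar\nu-G_H\|_q\leq K\epsilon+KM^{-1/4}\,\E\|\bar\nu-G_H\|_q.
\]
For $M$ large enough, the last term is absorbed by the left side. Hence $\E\|G_H-B\|_q\leq K\epsilon$.

\smallskip
\noindent{\bf Step 3: conclusion.} Both $G_H$ and $B$ are probability measures. Enclosing a rectangle between two neighboring grid rectangles gives
\[
\|G_H-B\|_\infty\leq\|G_H-B\|_q+2^{1-q}+4\omega(B).
\]
Thus $\E\|G_H-\bar G\|_\infty\leq K\epsilon$. When $X\sim\mu$, the variable $W$ drawn by the algorithm has the continuous cdf $F(u)=G_H(u,0)$, and $G_{\widehat s}(F(u),y)=G_H(u,y)$. Consequently
\[
\|G_{\widehat s}-G_H\|_\infty\leq\sup_u|F(u)-u|\leq\|G_H-\bar G\|_\infty+\Delta.
\]
Hence $\E\|G_{\widehat s}-\bar G\|_\infty\leq K\epsilon$, and the theorem follows from \eqref{eq:value}. No step required $\Phi$ to be independent of the labeled sample. \qed

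\subsection*{Proof of Corollary \ref{cor}}

Fix $s\in\SC$ and let $\beta=3\Delta+2/N$. By \eqref{eq:dev}, \eqref{eq:comp} and the Lipschitz property of $G^*$,
\[
G^*-\Gamma(s)-\beta\leq\widehat G_{h[s]}\leq\widehat E\leq G^*+\beta.
\]
Hence $-\Phi(G_s)\leq\Gamma(s)+\beta$ and $\Gamma(\widehat s)\leq-\Phi(G_{\widehat s})+\Gamma(s)+\beta$. Theorem \ref{thm:agn} yields $\E\,\Gamma(\widehat s)\leq2\Gamma(s)+K\sqrt{V/n}$.

Any top set $h$ of $\bar s$ satisfies $\I\{-\bar s<u\}\leq h\leq\I\{-\bar s\leq u\}$ for some $u\in[0,1]$. By continuity of $H_u$ in $u$, we have $H_u\geq1/2$ where $h>0$, and $H_u\leq1/2$ where $h<1$. Thus $h\leq2H_u$ and $1-h\leq2(1-H_u)$, so that $R_{\eta_y}(h,c)\leq2R_{\eta_y}(H_u,c)$ for all $y$ and $c$. Since $H_u$ is a top set of $\widehat s$, \eqref{eq:gamma} gives $\Gamma(\bar s)\leq2\Gamma(\widehat s)$. The bound on the Kendall $\tau$ follows from Proposition \ref{prop:control}. \qed

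\subsection*{Proof of Proposition \ref{prop:lower}}

Let $X$ be uniform on points $x_1,\ldots,x_V$ shattered by $\C$. Draw $\sigma$ uniformly in $\{-1,1\}^V$ and set $\theta=\sqrt{V/(24n)}$. Given $X=x_i$, let $Y$ be the sum of a Bernoulli variable with mean $(1+\sigma_i\theta)/2$ and an independent uniform variable on $(0,1)$. Choose $A\in\C$ that contains exactly those $x_i$ with $\sigma_i=1$. Then $s^*=\I_A\in\SC$ is optimal, for a suitable version of the conditional law. For any $s$,
\[
d_\tau(s)-\frac12=\frac{\theta}{4V^2}\sum_{i,j}(\sigma_i-\sigma_j)\sgn(s(x_i)-s(x_j))=\frac{\theta}{2V^2}\sum_i\sigma_i\sum_{j\neq i}\sgn(s(x_i)-s(x_j)).
\]
For $s=s^*$, the mean of this quantity is $\theta(V-1)/(4V)$.

The laws of the data under two sign vectors that differ in one coordinate have Kullback--Leibler divergence at most $3\theta^2n/V=1/8$. By Pinsker's inequality and convexity, $\E\big|\E[\sigma_i\mid\text{data}]\big|\leq1/4$. For $s=s_n$, the mean of the displayed quantity is therefore at most $\theta(V-1)/(8V)$. The average deficit is at least $\theta/16\geq\frac1{80}\sqrt{V/n}$, so this bound holds for some $\sigma$. Proposition \ref{prop:control} gives the inequality for $\Gamma$. \qed

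\end{document}
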